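# Single-Peaked Preferences on a Sparsest Graph: Conditional Time Bounds and Unconditional LP Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A profile of $n$ rankings of $m$ candidates is single-peaked on a graph if every prefix of every ranking is connected in that graph. Escoffier, Spanjaard and Tydrichová proved that minimizing the number of edges or the maximum degree of such a graph is NP-hard. They also proved that a small linear program describes the edge-optimal graphs when these are trees. We determine how large such a program must be in the worst case, up to factors polylogarithmic in $m$ in the exponent. For $\log^5m\le n\le m^2$, describing the convex hull of the edge-optimal graphs takes $2^{\tilde\Theta(m\sqrt n)}$ inequalities, even with auxiliary variables. For $\log^5m\le n\le m$, the degree-optimal graphs take $2^{\tilde\Theta(mn)}$. These bounds are unconditional. Under the Satisfiability Hypothesis of Stearns and Hunt, and for $n$ a fixed power of $m$ in these ranges, the same two exponents are optimal for the running time of any exact deterministic algorithm, up to a factor $m^{o(1)}$.

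## 1 INTRODUCTION

Single-peakedness explains a collection of rankings by a common arrangement of the candidates. The arrangement is classically an axis [2], but it can also be a tree [4] or a circle [13]. All three cases can be recognized in polynomial time [13, 19].

Escoffier, Spanjaard and Tydrichová [5] allow any graph and ask for the sparsest one. They study two objectives, which we call MIN-EDGES and MIN-DEGREE, and prove that both are NP-hard. They also give an integer program. If the profile is single-peaked on a tree, its relaxation LP-SP has only integral extremal optimal solutions.

This leaves much room for improvement. The hard instances of [5] can be solved by trying $2^{O(m)}$ subsets, whereas there are $2^{\Theta(m^2)}$ graphs. One could hope for an algorithm running in time about $m!$, or for a moderate number of extra inequalities that extend the integrality theorem to all profiles. We show how far such improvements can go. The answer depends on the number of voters, and it differs between the two objectives.

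**Our contribution.** The table gives upper and lower bounds on the *logarithm* of the worst-case cost. Its first column concerns linear programs that describe the convex hull of all optimal graphs. The lower bounds in its second column assume the Satisfiability Hypothesis (SH, see Section 2) and $n=\lceil m^\gamma\rceil$ for a fixed $\gamma>0$. The notation $\tilde\Theta$ hides powers of $\log m$.

| | LP size (unconditional) | Running time (under SH) |
|---|---|---|
| MIN-EDGES, $\log^5m\le n\le m^2$ | $\tilde\Theta(m\sqrt n)$ | $(m\sqrt n)^{1\pm o(1)}$ |
| MIN-DEGREE, $\log^5m\le n\le m$ | $\tilde\Theta(mn)$ | $(mn)^{1\pm o(1)}$ |

The upper bounds come from listing sparse graphs, and the work lies in the lower bounds. For MIN-EDGES with $m^\varepsilon\le n\le m^{2-\varepsilon}$ they are sharper. There, exhaustive search guesses $O(m\sqrt n\log m)$ bits, and we encode arbitrary 3-SAT instances with $\Omega(m\sqrt n\log m)$ clauses. The LP bound becomes $2^{\Omega(m\sqrt n)}$.

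**Related work.**

- The closest result is due to Herrendorf, Komusiewicz, Morawietz and Sommer [8]. They consider the sparsest graph in which every hyperedge of a given hypergraph is connected, and encode a formula of size $N$ with $O(\sqrt N)$ vertices and $O(N)$ hyperedges. The prefixes of a profile form a special hypergraph. A translation that spends one voter per hyperedge would reach only $N=O(n)$. To reach $m\sqrt n$ or $mn$, each ranking must enforce many constraints at once.
- Huang, Janardhanan and Reyzin [9] prove logarithmic inapproximability of MIN-EDGES for rankings of subsets of the candidates. Rong, Li and Yang [14] extend the NP-hardness results of [5] to other graph searches.
- The study of LP size with auxiliary variables goes back to Yannakakis [20]. Our unconditional bounds rest on a theorem of Göös, Jain and Watson [6].
- We borrow several tools: storing logarithmically many bits per element of a permutation, as in [3]; Beneš routing [1]; an easy variant of Hall's theorem on differences of permutations [7]; and designs built from low-degree polynomials [12].

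**Organization of the paper.** Section 2 gives definitions and upper bounds. Section 3 encodes formulas in systems of perfect matchings, and Section 4 turns these systems into profiles. Section 5 derives the lower bounds.

## 2 DEFINITIONS AND UPPER BOUNDS

### 2.1 Problem Definition

Logarithms are in base 2, and $[w]=\{1,\dots,w\}$. A *profile* $\mathcal P$ consists of $n$ strict rankings of the same $m$ candidates.

**Definition 2.1.** A *constraint* is a ranking of $\mathcal P$ together with a candidate $v$ that is not first in it. A pair $\{u,v\}$ *serves* this constraint if $u$ precedes $v$ in the ranking. A graph on the candidates is *compatible* with $\mathcal P$ if every constraint is served by one of its edges.

This is equivalent to the connectivity of all prefixes. MIN-EDGES and MIN-DEGREE ask for a compatible graph with the fewest edges and with the smallest maximum degree, respectively. Let $\mathrm{OPT}_e(\mathcal P)$ and $\mathrm{OPT}_d(\mathcal P)$ be the convex hulls of the edge-incidence vectors of their optimal graphs.

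The *extension complexity* $\mathrm{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $Q$. Equations are not counted. It does not increase under affine maps, and it is at most the number of vertices of $Q$.

The program LP-SP has a variable in $[0,1]$ for each pair of candidates. It minimizes their sum, subject to the pairs serving each constraint having total value at least 1. Theorem 3.1 of [5] says that its optimal face is $\mathrm{OPT}_e(\mathcal P)$ when $\mathcal P$ is compatible with a tree. In that case $\mathrm{xc}(\mathrm{OPT}_e(\mathcal P))=O(mn+m^2)$.

By a *formula* we mean a CNF formula with one to three literals per clause and at most three occurrences of each variable. Its *size* is the larger of its numbers of variables and clauses. Any CNF formula can be put in this form with linear growth, by splitting long clauses and replacing variables with copies tied by a cycle of implications [18].

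Recent preprints report subexponential algorithms for 3-SAT, so we do not assume the Exponential Time Hypothesis. We use the following weaker hypothesis of Stearns and Hunt [17], which those algorithms do not contradict [10, 11].

**Satisfiability Hypothesis (SH).** For no $\eta\in(0,1)$ can CNF satisfiability be decided deterministically in time $O(2^{s^{1-\eta}})$ on inputs of length $s$.

### 2.2 Exhaustive Search

**Example 1.** Let the candidates be the $m=s^2+s+1$ points of a projective plane of order $s$. For each of the $n=m$ lines, one voter ranks the points of that line first. A compatible graph has at least $s$ edges inside each line, and two lines share no pair. Hence at least $ms$ edges are needed, which is about $m\sqrt n$. △

A standard alteration argument shows that no profile needs substantially more.

**Proposition 2.1.** *Every profile is compatible with a graph having at most $m\sqrt{2n}$ edges, and with a graph of maximum degree at most $2n$. Consequently, for $n\le m^2$, the time needed to solve MIN-EDGES and $\mathrm{xc}(\mathrm{OPT}_e)$ are both $2^{O(m\sqrt n\log(2m/\sqrt n))}$. For MIN-DEGREE, the time and $\mathrm{xc}(\mathrm{OPT}_d)$ are both $2^{O(mn\log m)}$.*

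*Proof.* Put $p=\sqrt{2n}/m$. If $p\ge1$, take the complete graph. Otherwise choose each pair independently with probability $p$, and then add one edge for each unserved constraint. The expected number of edges is at most
$$\frac{pm^2}{2}+n\sum_{j\ge1}(1-p)^j\le\frac{pm^2}2+\frac np=m\sqrt{2n}.$$
For the degree, join the candidates that are consecutive in some ranking. In particular, degree-optimal graphs have at most $mn$ edges.

For $1\le k\le m^2$, at most $(em^2/k)^k$ graphs have at most $k$ edges, and there are fewer than $2^{m^2}$ graphs in all. This bounds both the search space and the number of vertices of each polytope. ∎

## 3 ENCODING FORMULAS IN PERFECT MATCHINGS

### 3.1 Lift Systems

**Definition 3.1.** A *lift system* has two disjoint *sides* $U$ and $W$, each partitioned into $D$ *parts* of size $M$. It also has a list of *tests* $(S,X)$, where $S$ is a subset of one side and $X$ is a subset of the other.

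A *lift* is a bipartite graph consisting of a perfect matching between each part of $U$ and each part of $W$. It is a *solution* if, for every test $(S,X)$, every vertex of $X$ has a neighbour in $S$.

Each test will cost one voter, so we need many conditions to share a test. Let $M=2^w$, and label the vertices of each part bijectively by $\mathbb F_2^w$. In a lift, write $v[P]$ for the label of the neighbour of $v$ in a part $P$ of the opposite side.

A *reading* is a pair $(P,j)$ with $j\in[w]$. Its value at $v$ is bit $j$ of $v[P]$. A *pattern* is a set of at most six readings whose parts lie on the same side.

**Lemma 3.1.** *Fix a pattern $F$. Give each vertex $v$ of the opposite side an arbitrary condition on the values of $F$ at $v$. All these conditions together can be expressed by at most 64 tests.*

*Proof.* For $a\in\{0,1\}^F$, let $X_a$ be the set of vertices whose condition forbids $a$, and let
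$$S_a=\bigcup_{(P,j)\in F}\{u\in P:\text{bit $j$ of the label of $u$ differs from }a(P,j)\}.$$
In a lift, $v$ has a neighbour in $S_a$ exactly when the values of $F$ at $v$ are not $a$. Use the tests $(S_a,X_a)$. ∎

### 3.2 Routing

We must carry values from variables to clauses using few patterns. Let $a\ge1$ and $b\ge t\ge1$. A *position* is a triple $(x,\ell,j)\in\mathbb F_2^a\times\mathbb F_2^b\times[w]$. We call $x$ its *row*, $\ell$ its *lane*, and $(x,\ell)$ its *cell*. We use two kinds of permutations of the positions.

- A *local map* preserves rows, and alters lanes only within one fixed set of at most $t$ coordinates. It may alter $j$ freely.
- A *shift* has the form $(x,\ell,j)\mapsto(x+\varphi(\ell),\ell,j)$, where $\varphi$ takes at most $2^t$ values.

**Lemma 3.2.** *Let $r=\lceil a/t\rceil+\lceil b/t\rceil$ and $T=14r+8$. Every permutation of the positions can be written as*
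$$\sigma_T\,g_{T-1}\,\sigma_{T-1}\cdots g_1\,\sigma_1,$$
*with shifts $\sigma_s$ and local maps $g_s$, in time polynomial in the number of positions.*

*Proof.* We first recall Beneš's argument. A permutation $g$ of $Z_1\times\dots\times Z_k$ is a product of $2k-1$ permutations that each alter one component, in the order $1,\dots,k,\dots,1$.

To see this, put $Z=Z_2\times\dots\times Z_k$. Form a bipartite multigraph on two copies of $Z$, with an edge $zz'$ for each relation $g(y,z)=(y',z')$. It is $|Z_1|$-regular, so by König's theorem its edges can be properly coloured by $Z_1$, in polynomial time. If this edge has colour $c$, use the three steps
$$(y,z)\mapsto(c,z)\mapsto(c,z')\mapsto(y',z').$$
Each step is a permutation. Apply induction to the middle step, separately for each $c$.

Now cut the row and the lane into $r$ blocks in total, each of at most $t$ coordinates, and treat $j$ as one more component. We obtain $2r+1$ factors. Those altering $j$ or a lane block are local.

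Suppose a factor $g$ alters a row block $\xi$. Choose equally many lane coordinates $\zeta$, and let $\theta$ exchange the contents of $\xi$ and $\zeta$. Then $\theta g\theta$ is local. Moreover, $\theta$ is the composition
$$(\xi,\zeta)\mapsto(\xi,\xi+\zeta)\mapsto(\zeta,\xi+\zeta)\mapsto(\zeta,\xi)$$
of a local map, a shift and a local map. Hence $g=\theta(\theta g\theta)\theta$ is a product of seven permitted maps.

There are at most $14r+7$ maps in all. Inserting identities gives the stated form. ∎

### 3.3 The Encoding

**Proposition 3.1.** *Let $b\ge t\ge1$ and $w\ge3$ be integers, and put $B=2^b$ and $M=2^w$. Let $\Phi$ be a formula of size at most $B^2Mw/100$.*

*(i) In time polynomial in $BM$, one can construct a lift system that has a solution if and only if $\Phi$ is satisfiable.*

*(ii) There exist a lift system and a linear map that sends the incidence vectors of its solutions onto the satisfying assignments of $\Phi$.*

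*Both systems have parts of size $M$, have $D$ parts per side with $B\le D=O(B(b+w)/t)$, and have $O(D2^tw^3)$ tests. The implied constants are absolute.*

*Proof.* Let $Y\subset\mathbb F_2^w$ be the subspace of vectors with last coordinate zero. Take rows $x=(i,y)\in\mathbb F_2^b\times Y$, so that $a=b+w-1$, and lanes $\ell\in\mathbb F_2^b$. There are $B^2M/2$ cells, and each contains $\lfloor w/3\rfloor\ge w/5$ disjoint triples of positions.

Give each variable its own triple, and give its occurrences $o$ distinct positions $\alpha(o)$ in that triple. Independently, give each clause its own triple, and give the occurrences $o$ in that clause distinct positions $\alpha'(o)$ in it. Choose a permutation $\pi$ of the positions with $\pi\circ\alpha=\alpha'$, and factor it by Lemma 3.2. Write the offset of $\sigma_s$ as
$$\varphi_s(\ell)=(\varphi'_s(\ell),\varphi''_s(\ell))\in\mathbb F_2^b\times Y.$$

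Set $D=(2T+1)B$, which is $O(B(b+w)/t)$. With $i,\ell$ ranging over $\mathbb F_2^b$, the parts are as follows.

- Side $U$ has parts $U_{s,i}$ for $0\le s\le T$, and $TB$ further parts that play no role.
- Side $W$ has parts $W_{s,\ell,c}$ for $1\le s\le T$ and $c\in\{0,1\}$, and parts $W^*_\ell$ used only in (ii).

For a row $x=(i,y)$, let $u_{s,x}$ be the vertex of $U_{s,i}$ with label $y$. For $1\le s\le T$, a lift defines the vectors
$$\mathrm{Out}_s(x,\ell)=u_{s-1,x}[W_{s,\ell,0}]+u_{s-1,x}[W_{s,\ell,1}],$$
$$\mathrm{In}_s(x,\ell)=u_{s,x}[W_{s,\ell,0}]+u_{s,x}[W_{s,\ell,1}].$$
Taking their individual bits, we regard $\mathrm{Out}_s$ and $\mathrm{In}_s$ as Boolean functions of positions. We impose four groups of conditions.

1. $\mathrm{Out}_1$ is constant on the triple of each variable.
2. For every $v\in W_{s,\ell,c}$ and every $i$, we have $v[U_{s,i+\varphi'_s(\ell)}]=v[U_{s-1,i}]+\varphi''_s(\ell)$.
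3. For $1\le s<T$ and every position $q$, we have $\mathrm{Out}_{s+1}(g_s(q))=\mathrm{In}_s(q)$.
4. Each clause is true when the variable at each of its occurrences $o$ is given the value $\mathrm{In}_T(\alpha'(o))$.

**Property 1.** These conditions can be expressed by $O(D2^tw^3)$ tests.

*Proof of Property 1.* A condition in group 1 or 4 concerns one vertex. Its pattern has at most six readings and is determined by a lane and at most three bit indices. This gives $O(Bw^3)$ patterns.

Split each condition in group 2 into its $w$ bits. Each resulting pattern has two readings and is determined by $s$, $i$, $\varphi'_s(\ell)$ and a bit index. This gives at most $TB2^tw$ patterns.

Since $g_s$ preserves rows, a condition in group 3 concerns the single vertex $u_{s,x}$, where $x$ is the row of $q$. Its four readings are determined by $s$, two lanes and two bit indices. Given $s$ and the first lane, there are at most $2^t$ choices of the second. This gives at most $TB2^tw^2$ patterns. Lemma 3.1 now proves the property.

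**Property 2.** In a solution, the values of $\mathrm{Out}_1$ on the variable triples satisfy $\Phi$.

*Proof of Property 2.* By group 2, the neighbour of $u_{s-1,x}$ in $W_{s,\ell,c}$ is also adjacent to $u_{s,x+\varphi_s(\ell)}$. Hence
$$\mathrm{In}_s(\sigma_s(q))=\mathrm{Out}_s(q)\quad\text{for every position }q.\tag{1}$$
Together with group 3, this gives $\mathrm{In}_T(\pi(q))=\mathrm{Out}_1(q)$. In particular, $\mathrm{In}_T(\alpha'(o))=\mathrm{Out}_1(\alpha(o))$ for every occurrence $o$. Groups 1 and 4 complete the argument.

**Property 3.** Every satisfying assignment arises in this way from a solution.

*Proof of Property 3.* Prescribe $\mathrm{Out}_1$ by the assignment, with zeros outside the variable triples. Prescribe the other functions by (1) and group 3. We construct a lift with these functions.

Fix $s,i,\ell$. We need permutations $f_0,f_1$ of $\mathbb F_2^w$ such that
$$f_0(y)+f_1(y)=\mathrm{Out}_s((i,y),\ell)\quad\text{for all }y\in Y.$$
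Treat the $M/2$ elements of $Y$ in turn. The choice of $f_0(y)$ determines $f_1(y)$. Fewer than $M/2$ choices repeat a value of $f_0$, and fewer than $M/2$ repeat a value of $f_1$. So some choice repeats neither. Afterwards, extend both injections to permutations.

Use $f_c$ as the matching between $U_{s-1,i}$ and $W_{s,\ell,c}$. Group 2 then defines a perfect matching between $U_{s,i+\varphi'_s(\ell)}$ and $W_{s,\ell,c}$. No pair of parts is treated twice, because $i\mapsto i+\varphi'_s(\ell)$ is a bijection. Choose all remaining matchings arbitrarily. This lift has the prescribed functions and meets all four groups of conditions, which proves the property.

Part (i) follows. For (ii), a sum modulo 2 is not a real linear function of the edge variables, so we copy the assignment to the parts $W^*_\ell$.

Regard an injection $Y\to\mathbb F_2^w$ as a string of $h=wM/2$ bits indexed by $Y\times[w]$. There are at least $(M/2)^{M/2}\ge2^{2h/3}$ injections. The Sauer–Shelah lemma [15, 16] says that a set of more than $\sum_{j\le k}\binom hj$ strings of length $h$ realizes all assignments on some $k+1$ coordinates. Since $\sum_{j\le h/10}\binom hj\le2^{h/2}$, the injections realize all assignments on some $J\subseteq Y\times[w]$ with $|J|\ge h/10$.

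For each $y$, discard elements $(y,j)$ of $J$ until at most $\lfloor w/3\rfloor$ remain. At least a fifth of $J$ survives, so now $|J|\ge wM/100$. We can therefore give each variable its own quadruple $(i,\ell,y,j)$ with $(y,j)\in J$, and choose its triple inside the cell $((i,y),\ell)$. Run the construction above with this placement, and add one condition per variable:

5. Bit $j$ of $u_{0,(i,y)}[W^*_\ell]$ equals the value of $\mathrm{Out}_1$ at the first position of the variable's triple.

This adds at most $Bw^2$ patterns. The matchings between $U_{0,i}$ and $W^*_\ell$ were arbitrary in Property 3. By the choice of $J$, they can meet group 5 for every assignment. Finally, the bit in group 5 is the sum of the edge variables from $u_{0,(i,y)}$ to those vertices of $W^*_\ell$ whose label has bit $j$ equal to 1. This is the required linear map. ∎

## 4 FROM LIFT SYSTEMS TO PROFILES

Fix one of the two objectives. A profile whose candidates include $U\cup W$ *realizes* a lift system with *threshold* $k$ if the following hold.

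- Every compatible graph has objective value at least $k$.
- Keeping only the edges between $U$ and $W$ maps the compatible graphs of value $k$ onto the solutions of the system.

Both constructions use a connected graph $H$ on the candidates, called the *frame*, and one fixed order of the candidates. Let $A$ and $X$ be disjoint, with $H[A]$ nonempty and connected. We write $\langle A;X\rangle$ for a ranking that lists

- first $A$, in an order whose prefixes are connected in $H$;
- then $X$, in the fixed order;
- then the remaining candidates, each adjacent in $H$ to an earlier candidate.

A graph containing $H$ is compatible with this ranking whenever every vertex of $X$ has a neighbour in $A$. The converse can fail, because a vertex of $X$ may use an earlier vertex of $X$ instead. The two objectives exclude such edges at different costs.

### 4.1 Minimizing the Number of Edges

Here we spread each side over many rankings, so that an edge inside a side serves too few constraints to be worth its cost.

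**Proposition 4.1.** *Consider a lift system with $\tau$ tests, an integer $L\ge1$ with $M\le D^{L-1}$, and an integer $m\ge6DM$. In time polynomial in $m+L+\tau$, one can construct a profile with $m$ candidates and $O(L^2D^2+\tau)$ voters that realizes the system for MIN-EDGES. Its threshold is at least $D^2M$.*

*Proof.* To $U\cup W$ add a candidate $h_P$ for each part $P$, and two candidates $z_U,z_W$. In the frame, $h_P$ is adjacent to all of $P$, $z_U$ to all of $U$, $z_W$ to all of $W$, and $z_U$ to $z_W$. The frame and a lift together have
$$K=D^2M+4DM+1$$
edges.

Define $4D+2$ *requests* $(A,X,\omega)$:

- (a) $(P\cup\{h_P\},\ \text{the side opposite to }P,\ 1/2)$ for each part $P$;
- (b) $(\{h_P\},P,1)$ for each part $P$;
- (c) $(\{z_U\},U,1)$ and $(\{z_W\},W,1)$.

Choose a prime $p$ between $L(4D+2)$ and $2L(4D+2)$. Allot $L$ elements of $\mathbb F_p$ to each request, with no element allotted twice. Since $p^L\ge2DM$, we can give the vertices $v\in U\cup W$ distinct polynomials $f_v$ over $\mathbb F_p$ of degree less than $L$.

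The profile has the following rankings. We also give weights to some constraints, and all other constraints have weight zero.

1. For each request $(A,X,\omega)$, each element $e$ allotted to it and each $c\in\mathbb F_p$, include $\langle A;\{v\in X:f_v(e)=c\}\rangle$. The constraint of each such $v$ has weight $\omega/L$.
2. Include $\langle\{z_U\};\{z_W\}\rangle$. The constraint of $z_W$ has weight 1.
3. For each test $(S,X)$, with $S$ in side $Z$, include $\langle S\cup\{z_Z\};X\rangle$.

There are $(4D+2)Lp+1+\tau=O(L^2D^2+\tau)$ rankings. The union of the frame and any solution is compatible with all of them.

A request contributes total weight $\omega|X|$. So the sum of all weights is
$$2D\cdot\frac{DM}2+2DM+2DM+1=K.$$
Define the *load* of a pair as the total weight of the constraints it serves. The loads are as follows.

- A frame edge has load 1.
- A pair between $U$ and $W$ has load $1/2+1/2=1$, from two requests of type (a).
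- A pair $\{u,v\}$ inside one side receives at most $1/L$ for each allotted $e$ with $f_u(e)=f_v(e)$, and nothing else. Distinct polynomials agree at no more than $L-1$ points, so its load is less than 1.
- Every other pair has load $0$ or $1/2$.

Every compatible graph $G$ therefore satisfies
$$K\le\sum_{\{u,v\}\in E(G)}\mathrm{load}(\{u,v\})\le|E(G)|.\tag{2}$$

Suppose $|E(G)|=K$. Then every edge has load 1, so it is a frame edge or joins $U$ to $W$. Also, every constraint of positive weight is served exactly once. By the requests of type (a), each vertex of $U\cup W$ has exactly one neighbour in each opposite part. Thus the edges between $U$ and $W$ form a lift. In the ranking of a test $(S,X)$, a vertex of $X$ is adjacent neither to $z_Z$ nor to another vertex of $X$. It must have a neighbour in $S$, so the lift is a solution.

We have used $2DM+2D+2\le m$ candidates. Append the missing ones to the end of all rankings, in a common order. In any compatible graph, the old candidates induce a graph compatible with the old profile. Each new candidate needs its own edge to a predecessor, and one such edge suffices. The profile therefore realizes the system, with the threshold $K$ increased by the number of new candidates. ∎

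### 4.2 Minimizing the Maximum Degree

A degree bound can force many more edges per voter.

**Example 2.** Take candidates $a_1,\dots,a_d,v_1,\dots,v_d$ and $d$ voters, where ranking $i$ begins with $(a_i,v_1,\dots,v_d)$. The star centred at $v_1$ is compatible with this profile. Now require maximum degree at most $d$. The vertex $v_1$ is adjacent to every $a_i$, so it can have no other neighbour. Then $v_2$ must be adjacent to every $a_i$, and so on. The $d$ voters force $d^2$ edges. △

**Proposition 4.2.** *Consider a lift system with $\tau$ tests and an integer $m\ge6DM$. In time polynomial in $m+\tau$, one can construct a profile with $m$ candidates and $6D+2+\tau$ voters that realizes the system for MIN-DEGREE with threshold $D+2$.*

*Proof.* For each part $P$, first add the test consisting of $P$ and the entire opposite side. These $2D$ tests do not change the solutions.

Give each $v\in U\cup W$ two copies $v'$ and $v''$, and extend this notation to sets. The frame contains the edges $vv'$ and $vv''$, a path through $P'$ for each part $P$, and one path that runs through $U''$ and then through $W''$. The rankings are:

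- (a) $\langle P\cup P';\ \text{the side opposite to }P\rangle$ for each part $P$;
- (b) $\langle P';P\rangle$ for each part $P$;
- (c) $\langle U'';U\rangle$ and $\langle W'';W\rangle$;
- (d) $\langle S\cup Z'';X\rangle$ for each test $(S,X)$, where $Z$ is the side of $S$.

The union of the frame and a solution is compatible with them. Its original vertices have degree $D+2$, and the copies have degree at most $3\le D+2$.

Conversely, let $G$ be compatible. To a vertex $v$ in a part $P$ of $U$, associate the $D+2$ sets
$$Q\cup Q'\ \ (Q\text{ a part of }W),\qquad P',\qquad U''.$$
They are pairwise disjoint and avoid $U\cup W''$. By (a)–(c), if $v$ has no earlier neighbour in $U$, then it has a neighbour in each of these sets. Applied to the first vertex of $U$, this shows that $G$ has maximum degree at least $D+2$.

Suppose its maximum degree is $D+2$. We claim that every $v\in U$ has exactly one neighbour in each of its sets and no other neighbour. Proceed along the fixed order. By induction, no earlier vertex of $U$ is adjacent to $v$. So $v$ has a neighbour in each of its $D+2$ sets, which exhausts its degree. The same argument applies to $W$.

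In a ranking of type (d), a vertex of $X$ consequently has no neighbour in $X\cup Z''$. Hence it has one in $S$. In particular, the added tests show that each vertex's unique neighbour in an opposite set $Q\cup Q'$ lies in $Q$. The edges between $U$ and $W$ thus form a solution.

Finally, append the $m-6DM$ missing candidates to all rankings in a common order. They can be attached as a path to an end of the path through $U''\cup W''$, keeping the degrees of copies and new candidates at most 3. Deleting them from any compatible graph leaves a graph compatible with the old profile. Both directions are preserved. ∎

## 5 LOWER BOUNDS

### 5.1 Choice of Parameters

**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$, and consider the following cases.*

| Case | Objective | Voters | $N$ |
|---|---|---|---|
| 1 | MIN-EDGES | $m^\varepsilon\le n\le m^2$ | $m\sqrt n\,\log(2m/\sqrt n)$ |
| 2 | MIN-EDGES | $\log^5m\le n\le m^2$ | $m\sqrt n/\log^3m$ |
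| 3 | MIN-DEGREE | $\log^5m\le n\le m$ | $mn/\log^5m$ |

*There is $c>0$ such that, in each case, the following hold for all sufficiently large $m$ and every formula $\Phi$ of size at most $cN$.*

*(i) In time polynomial in $m$, one can construct a profile with exactly $m$ candidates and $n$ voters, and an integer $k$. The optimum is at least $k$, with equality if and only if $\Phi$ is satisfiable. In Case 1, $k=\Omega(m\sqrt n)$.*

*(ii) If $\Phi$ is satisfiable, there is a profile with $m$ candidates and $n$ voters whose polytope of optimal graphs maps linearly onto the convex hull of the satisfying assignments of $\Phi$.*

*Proof.* Put $\lambda=\log m$. In each case we specify numbers $\Delta$ and $\mu\ge1$, and choose powers of two with
$$\delta\Delta/2<B=2^b\le\delta\Delta,\qquad 8\mu\le M=2^w<16\mu.$$
Here $\delta\in(0,1)$ is a constant to be fixed. For any fixed $\delta$ and large $m$, the choices below give $1\le b\le\lambda$ and $3\le w\le2\lambda$. The constants in the $O$-terms may depend on $\varepsilon$, but not on $\delta$.

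**Case 1.** Take $\Delta=\sqrt n$, $\mu=m/\sqrt n$ and $t=\lceil b/2\rceil$. For large $m$ we have $b\ge\varepsilon\lambda/3$, and so $w\le6b/\varepsilon$. Proposition 3.1 gives $D=O(B)$ and $O(B^{3/2}b^3)=O(B^2)$ tests.

Proposition 4.1 applies with $L=1+\lceil6/\varepsilon\rceil$. It needs $O(BM)=O(\delta m)$ candidates and $O(B^2)=O(\delta^2n)$ voters. Moreover, $B^2M\ge2\delta^2m\sqrt n$ and $w\ge\log(2m/\sqrt n)$. The threshold is at least $B^2M$.

**Case 2.** Take $\Delta=\sqrt n/\lambda^2$, $\mu=m\lambda/\sqrt n$ and $t=1$. Then $D=O(B\lambda)$, and there are $O(B\lambda^4)$ tests.

Proposition 4.1 applies with $L=w+1$. It needs $O(B\lambda M)=O(\delta m)$ candidates and $O(B^2\lambda^4)=O(\delta^2n)$ voters. Moreover, $B^2M\ge2\delta^2m\sqrt n/\lambda^3$.

**Case 3.** Take $\Delta=n/\lambda^4$, $\mu=m\lambda^3/n$ and $t=1$. Again $D=O(B\lambda)$, and there are $O(B\lambda^4)$ tests.

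Proposition 4.2 needs $O(B\lambda M)=O(\delta m)$ candidates and $O(B\lambda^4)=O(\delta n)$ voters. Moreover, $B^2M\ge2\delta^2mn/\lambda^5$.

Fix $\delta$ so small that at most $m$ candidates and $n$ voters are needed. Repeat a ranking to obtain exactly $n$ voters. In every case $B^2Mw/100\ge\delta^2N/50$, so we may take $c=\delta^2/50$. The two assertions follow from the two parts of Proposition 3.1. ∎

In particular, Proposition 2.1 and Case 1 show that the worst-case number of edges needed is $\Theta(m\sqrt n)$ throughout $m^\varepsilon\le n\le m^2$.

### 5.2 Running Time

**Theorem 5.2.** *Assume SH. Fix $\gamma>0$ and $\eta\in(0,1)$, and consider profiles with $n=\lceil m^\gamma\rceil$ voters.*

- *If $\gamma\le2$, no deterministic algorithm solves MIN-EDGES in time $2^{O((m\sqrt n)^{1-\eta})}$.*
- *If $\gamma\le1$, no deterministic algorithm solves MIN-DEGREE in time $2^{O((mn)^{1-\eta})}$.*

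*Proof.* Convert a CNF instance of length $s$ into a formula of size $O(s)$. By Theorem 5.1(i), it can be encoded in polynomial time with $m\sqrt n=O(s)$ for MIN-EDGES, or with $mn=O(s\log^5s)$ for MIN-DEGREE. Either algorithm would then decide satisfiability in time $O(2^{s^{1-\eta/2}})$. ∎

### 5.3 Size of Linear Programs

We use the following result of Göös, Jain and Watson [6]: *there are graphs of bounded degree with at most $\nu$ vertices whose independent set polytopes have extension complexity $2^{\Omega(\nu/\log\nu)}$.* The independent set polytope is the convex hull of the incidence vectors of the independent sets.

**Theorem 5.3.** *Fix $\varepsilon\in(0,1)$. For all sufficiently large $m$ and each $n$ in the indicated range, there is a profile $\mathcal P$ with $m$ candidates and $n$ voters such that, respectively,*
$$\begin{aligned}
\mathrm{xc}(\mathrm{OPT}_e(\mathcal P))&\ge2^{\Omega(m\sqrt n)}&&\text{if }m^\varepsilon\le n\le m^{2-\varepsilon},\\
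\mathrm{xc}(\mathrm{OPT}_e(\mathcal P))&\ge2^{\Omega(m\sqrt n/\log^4m)}&&\text{if }\log^5m\le n\le m^2,\\
\mathrm{xc}(\mathrm{OPT}_d(\mathcal P))&\ge2^{\Omega(mn/\log^6m)}&&\text{if }\log^5m\le n\le m.
\end{aligned}$$

*Proof.* Take a graph from [6], and write a clause $\neg x_u\vee\neg x_v$ for each edge $uv$. Replace each variable that occurs more than three times by copies tied by a cycle of implications. Since the degree is bounded, this gives a satisfiable formula of size $O(\nu)$. Its satisfying assignments project onto the independent sets.

Let $\nu$ be a sufficiently small constant multiple of the number $N$ in Theorem 5.1. By part (ii) of that theorem, some polytope of optimal graphs maps linearly onto the independent set polytope. Its extension complexity is therefore at least $2^{\Omega(N/\log N)}$.

In all three cases $\log N=O(\log m)$. For the first bound, note also that $\log(2m/\sqrt n)\ge(\varepsilon/2)\log m$ when $n\le m^{2-\varepsilon}$. ∎

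Suppose that inequalities valid for all compatible graphs are added to LP-SP until every extremal optimal solution is integral. The optimal face is then $\mathrm{OPT}_e(\mathcal P)$, so Theorem 5.3 bounds the number of inequalities from below. This holds even if they are chosen separately for each profile, with unlimited computation. The theorem does not apply to programs that discard some optimal graphs.

## 6 CONCLUSION

For general profiles, an exact linear description of the sparsest compatible graphs cannot be much smaller than a list of all sufficiently sparse graphs. Under SH, exact algorithms face a corresponding limit. The two objectives of [5] differ substantially. With as many voters as candidates, the worst-case descriptions have size $2^{\tilde\Theta(m^{3/2})}$ for edges and $2^{\tilde\Theta(m^2)}$ for degree.

Three questions remain. The logarithmic gaps in the exponents are open, and for MIN-EDGES with $m^\varepsilon\le n\le m^{2-\varepsilon}$ the only gap in LP size is the logarithm inherited from [6]. Our lower bounds do not cover fewer than $\log^5m$ voters. Finally, the profiles of Theorem 5.3 depend on the set $J$ supplied by the Sauer–Shelah lemma, for which we give no efficient construction.
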